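# The Effective Sample Size for Heterogeneous Tail Quantile Effects: Optimal Inference without Overlap, Densities or Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the tail an observational study can estimate a conditional quantile treatment effect when only unconfoundedness and linearity of the upper conditional quantiles are assumed. Outcomes may be discrete, their tails need not lie in a max-domain of attraction, and the treatment groups may have disjoint covariate supports. To each design and covariate profile we attach an explicit effective sample size $N$. We construct an estimator that satisfies the tail Dvoretzky–Kiefer–Wolfowitz inequality of $N$ direct draws from the target distribution, uniformly over a neighborhood of the profile. A matching lower bound holds for every design. The two exponents differ only by a factor polynomial in the dimension. In fixed dimension, uniformly consistent estimation at level $p$, in the sense of relative tail probability, is therefore possible if and only if $N(1-p)\to\infty$ in both groups. Ordinary and inverse-probability-weighted regression quantiles do not have this property. We also obtain finite-sample confidence intervals of optimal length, and extrapolation bounds that require a heavy-tail condition at the target profile alone.

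*Keywords:* Conditional extreme quantile treatment effect; Distribution-free inference; Minimax lower bound; Non-crossing quantiles; Positivity violation

## 1 Introduction

The effect of a treatment on very large outcomes can differ sharply between individuals. Estimating it involves two shortages of data. Few outcomes are large, and few units in a given treatment group resemble the individual of interest. It is therefore natural to ask which tail levels a study can resolve at a given covariate profile, and which levels can only be reached by trusting a tail model.

Zhang (2018) and Deuber et al. (2024) studied marginal extremal quantile treatment effects. Wang, Cai, Wang, Shi and Tang (2026), henceforth WCWST, studied the conditional extreme quantile treatment effect (CEQTE) under a linear model for the upper quantiles. They proved that their inverse-probability-weighted (IPW) tail score process converges without a domain-of-attraction condition. Their results for the estimators, however, need uniform second-order regular variation, a propensity score bounded away from zero and one, and at most $o(n^{1/2})$ tail observations. They name the interaction of limited overlap and tail sparsity as an open problem. The kernel method of Wang, Ji and Chen (2026) also assumes strict overlap and second-order tail conditions.

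Related restrictions appear throughout quantile regression. The theory at central levels uses regular conditional densities (Zhou and Portnoy, 1996; Belloni et al., 2019). The theory at extreme levels uses regular variation and tail equivalence (Chernozhukov, 2005; Chernozhukov and Fernández-Val, 2011). Pivotal sign statistics give confidence sets with finite-sample coverage (Chernozhukov, Hansen and Jansson, 2009; Coudin and Dufour, 2009), but we know of no distribution-free bound on their width at a given profile. Without covariates, none of these restrictions is needed. For every distribution, the empirical quantile at tail probability $u$ lies with high probability between the true quantiles at $u\pm\varepsilon$, where $\varepsilon\asymp\sqrt{u/n}$.

We show that this property of order statistics extends to the linear quantile model, even at profiles outside the convex hull of the treatment group. For group $j$, the sample size $n$ is replaced by

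$$
N_j\asymp\Big[\max_{x\in\mathcal B}\;x^\top\Big\{\sum_{s:T_s=j}\frac{X_sX_s^\top}{g(X_s)^2}\Big\}^{-1}x\Big]^{-1}.
$$

Here $\mathcal B$ is a neighborhood of the target profile, and $g$ is an explicit function determined by that profile and the covariate domain. With $d$ regressors, and for **every** design, the minimax probability of a rank error larger than $\varepsilon$ on $\mathcal B$ lies between

$$
\tfrac14\exp\Big(-Cd^2\,\frac{N_j\varepsilon^2}{u}\Big)
\qquad\text{and}\qquad
12d^2\exp\Big(-\frac{c}{d^4}\,\frac{N_j\varepsilon^2}{u}\Big).
$$

The construction has three steps. First, non-crossing bounds the quantile increments at every design point by those at the target. Second, weights computed from the design give confidence intervals whose lengths are controlled by these increments. Third, a selection rule converts such intervals into an estimate with small rank error, even when the quantile function jumps.

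Several ingredients have precedents. Yang and Tokdar (2017) observed a differentiable version of the increment bound at interior points. Our weights are of the bounded-influence type of Krasker and Welsch (1982), and their existence proof follows Kent and Tyler (1991). Linear perturbations of the check loss appear in Parzen, Wei and Ying (1994), and its dual form underlies the rank scores of Gutenbrunner and Jurečková (1992).

Section 2 defines the effective sample size and the estimator. Section 3 states the upper and lower bounds and their consequences for the CEQTE. Section 4 evaluates the effective sample size under several overlap regimes, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2 Model and Estimation

We observe $(Y_s,X_s,T_s)$, $s=1,\dots,n$, where $T_s\in\{0,1\}$ and $X_s$ lies in a known compact convex set $D\subset\{1\}\times\mathbb R^{d-1}$. Let $F_{Y(j)|x}$ and $Q_{Y(j)|x}$ be the conditional distribution and quantile functions of the potential outcome $Y(j)$. The target is

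$$
\Delta(p\mid x)=Q_{Y(1)|x}(p)-Q_{Y(0)|x}(p)
$$

for $x$ at or near a profile $x_0\in D$. Except in Section 4, probabilities are conditional on the *design* $(X_s,T_s)_{s\le n}$, which is arbitrary.

**Assumption 1.** Given the design, $Y_1,\dots,Y_n$ are independent and $Y_s\sim F_{Y(T_s)|X_s}$.

**Assumption 2.** For some $\tau_c\in(0,1)$, we have $Q_{Y(j)|x}(\tau)=x^\top\beta_j(\tau)$ for all $x\in D$, $\tau\in[\tau_c,1)$ and $j=0,1$.

**Remark 1.** Assumption 1 follows from random sampling, consistency and unconfoundedness. It does not require positivity. Assumption 2 is the model of WCWST, who take $D$ to be a cube. Convexity of $D$ is no restriction, because hyperplanes that are ordered on a set are ordered on its convex hull. Discrete covariates and basis expansions are thus included.

Let $\mathcal P$ be the class of all conditional laws satisfying Assumption 2. We treat the groups separately and usually drop the index $j$. Write $t_c=1-\tau_c$ and

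$$q_x(t)=Q_{Y(j)|x}(1-t),$$

which is nonincreasing in $t$. The norms $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. Unless stated otherwise, $c$ and $C$ are positive universal constants.

### 2.1 Effective sample size under the linear structure

Let $\mathcal H=\{h\in\mathbb R^d:\ h^\top x\ge0\text{ on }D,\ h^\top x_0=1\}$, and define

$$
g(x)=\sup_{h\in\mathcal H}h^\top x\in[1,\infty],\qquad
\mathcal B=\{x\in D:\ |h^\top x-1|\le\tfrac12\text{ for all }h\in\mathcal H\}.
$$

On the cube $D=\{1\}\times[0,1]^{d-1}$, with the convention $0/0=1$,

$$
g(x)=\max_{1\le\ell<d}\max\Big\{\frac{x_\ell}{x_{0\ell}},\frac{1-x_\ell}{1-x_{0\ell}}\Big\},
$$

and $\mathcal B$ is the box $|x_\ell-x_{0\ell}|\le\frac12\min(x_{0\ell},1-x_{0\ell})$.

Throughout, the *target set* $\mathcal T$ is either $\{x_0\}$ or $\mathcal B$. Put $z_s=X_s/g(X_s)$, with $z_s=0$ when $g(X_s)=\infty$. For $\theta>0$, define

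$$
N_j(\theta)=\inf\Big\{\sum_{s:T_s=j}\min\{1,(\delta^\top z_s)^2\}:\ \delta\in\mathbb R^d,\ \max_{x\in\mathcal T}|\delta^\top x|\ge\theta\Big\}. \tag{1}
$$

We call $N_j=N_j(1)$ the *effective sample size*.

**Proposition 1.**

(i) *Under Assumption 2, if $x\in\mathcal B$, $x'\in D$, $g(x')<\infty$ and $t,t'\in(0,t_c]$, then*

$$
|q_{x'}(t)-q_{x'}(t')|\le2g(x')\,|q_x(t)-q_x(t')|. \tag{2}
$$

(ii) *The function $N_j(\theta)$ is nondecreasing, and $N_j(\theta)\ge\theta^2N_j$ for $\theta\le1$.*

(iii) *If $\mathcal T=\mathcal B$, then $N_j(\theta)\le16\theta^2N_j$ and*

$$
N_j\le\Big(\max_{x\in\mathcal B}x^\top G^-x\Big)^{-1}\le16N_j,\qquad G=\sum_{s:T_s=j}z_sz_s^\top .
$$

*Here $G^-$ is the pseudoinverse, and $x^\top G^-x=\infty$ when $x$ is outside the range of $G$.*

**Remark 2.** Inequality (2) is a finite-level form of the common extreme value index (EVI) property in WCWST. For heavy tails it gives $\gamma(x)\le\gamma(x_0)$ whenever $g(x)<\infty$, so the EVI is constant on the relative interior of $D$. It can be smaller on the boundary, as $q_x(t)=t^{-1/4}+x_1t^{-1/2}$ shows.

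### 2.2 Weighted regression quantiles and the selection rule

The following weights replace the inverse propensity weights. They depend only on the design.

**Proposition 2.** *Suppose $N_j(\theta)>0$, and let $k=N_j(\theta)/(3d)$. There are a subspace $V\supset\mathcal T$ of dimension $m\le d$ and an $m\times d$ matrix $A$, one-to-one on $V$, with the following property. Set*

$$
S=\{s:T_s=j,\ g(X_s)<\infty,\ X_s\in V\},\qquad
w_s=\{g(X_s)^2+|AX_s|^2\}^{-1/2},\qquad a_s=w_sAX_s .
$$

*Then*

$$
\sum_{s\in S}a_sa_s^\top=kI_m,\qquad |a_s|\le1,\qquad\max_{x\in\mathcal T}|Ax|\le\theta. \tag{3}
$$

Fix $\eta>0$ and put $\Lambda=k\eta/4$. With the check loss $\rho_{1-t}(y)=y\{\mathbb I(y>0)-t\}$, let $\hat b(t)$ be the minimizer of smallest norm of

$$
L_t(b)=\sum_{s\in S}\rho_{1-t}(w_sY_s-a_s^\top b),\qquad b\in\mathbb R^m.
$$

We measure how flat the loss is around its minimum by

$$
R(t)=\Lambda^{-1}\sup_b\big\{2\Lambda|b-\hat b(t)|_\infty-L_t(b)+L_t(\hat b(t))\big\},
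$$

which is the largest value of $2m$ linear programs. The interval at level $t$ is

$$
I_x(t)=\big[(Ax)^\top\hat b(t)-|Ax|_1R(t),\ (Ax)^\top\hat b(t)+|Ax|_1R(t)\big]. \tag{4}
$$

To estimate $q_x(t)$ with rank error at most $\varepsilon<t$, take $\theta=1$, $K=\lceil192\sqrt d\rceil$ and $\eta=\varepsilon/(3K)$. Let $t^*$ be the smallest minimizer of $R$ over the levels

$$
t\pm(\varepsilon/3+i\eta/n),\qquad i=0,\dots,nK.
$$

Our estimator is

$$
\hat q_x(t)=(Ax)^\top\hat b(t^*)+\operatorname{sign}(t^*-t)\,|Ax|_1R(t^*). \tag{5}
$$

Thus we find the shortest interval among nearby levels on both sides of $t$, and report its endpoint in the direction of the target quantile. We set $\hat q_x(t)=0$ if $N_j=0$ or $R(t^*)=\infty$.

**Remark 3.** Regression quantiles alone do not have small rank error. Let $D=\{1\}\times[0,1]$, and let half of the group have covariate $0$ and the other half $1/4$. Suppose $Y(j)$ is Bernoulli$(u)$ at every covariate value. At level $1-u$, the two fitted values are independent, and each equals $0$ or $1$ with probability tending to $1/2$. With probability tending to $1/2$, the fitted value at the covariate $1/2$ is therefore $-1$ or $2$, outside the range of the outcome. This holds for any positive weights that depend on the covariate, although $N_j\asymp n$.

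## 3 Finite Sample Properties

### 3.1 Upper bounds

Our first result is a tail analogue of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956).

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\varepsilon<u\le t_c/2$. For every design, with probability at least*

$$1-12d^2\exp\{-cN_j\varepsilon^2/(d^4u)\},$$

*the estimator (5) satisfies*

$$
q_x(t+\varepsilon)\le\hat q_x(t)\le q_x(t-\varepsilon)\qquad\text{for all }x\in\mathcal T,\ t\in(\varepsilon,u]. \tag{6}
$$

Treatment effects are measured in outcome units, so we also bound errors relative to the local scale

$$
\sigma_x(u)=\sup_{0<|t-u|\le u/2}\frac{u\,|q_x(t)-q_x(u)|}{|t-u|}\in[0,\infty].
$$

For a Pareto tail, $\sigma_x(u)$ is a constant multiple of $q_x(u)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $0<u\le t_c/2$ and $N_j(\theta)>0$. Construct (4) with this $\theta$ and $\eta=u/(48\sqrt d)$. With probability at least*

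$$1-12d^2\exp\{-cuN_j(\theta)/d^4\},$$

*for all $x\in\mathcal T$ the interval $I_x(u)$ contains $q_x(u)$ and has length at most $\theta\sigma_x(u)$.*

The construction does not use $\sigma_x(u)$, and coverage holds even when this scale is infinite.

### 3.2 Lower bounds for every design

**Theorem 3.** *Fix any design and $0<u\le\min(1/4,t_c/2)$. Let $\tilde q_x$, $x\in\mathcal T$, be any estimators. For all $\theta>0$ and $0<\varepsilon\le u/2$,*

$$
\sup_{P\in\mathcal P}P\big\{|\tilde q_x-q_x(u)|>\theta\sigma_x(u)\text{ for some }x\in\mathcal T\big\}\ge\tfrac14e^{-Cd^2uN_j(\theta)}, \tag{7}
$$

$$
\sup_{P\in\mathcal P}P\big\{\tilde q_x\notin[q_x(u+\varepsilon),q_x(u-\varepsilon)]\text{ for some }x\in\mathcal T\big\}\ge\tfrac14e^{-Cd^2uN_j(\varepsilon/u)}. \tag{8}
$$

*Both bounds remain true, with $C$ depending on $\gamma$, if $Y(1-j)\equiv0$ and every conditional law of $Y(j)$ is heavy-tailed with a known EVI $\gamma>0$.*

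The last statement makes (7) and (8) lower bounds for the treatment effect itself. By Theorems 2 and 3, the single quantity $uN_j(\theta)$ decides whether accuracy $\theta\sigma_x(u)$ is attainable, up to factors depending only on $d$ and the confidence level.

For rank accuracy, let $\mathcal R_j(u,\varepsilon)$ be the infimum over estimators of the supremum over $\mathcal P$ of the probability that (6) fails.

**Corollary 1.** *Let $0<u\le\min(1/4,t_c/2)$ and $0<\varepsilon\le u/2$.*

(i) *For $\mathcal T=\mathcal B$ and every design,*

$$
\tfrac14\exp\{-Cd^2N_j\varepsilon^2/u\}\le\mathcal R_j(u,\varepsilon)\le12d^2\exp\{-cN_j\varepsilon^2/(d^4u)\}.
$$

(ii) *Fix $d$ and either choice of $\mathcal T$. Along any sequence of designs, profiles and such levels $u_n$, there exists $\varepsilon_n=o(u_n)$ with $\mathcal R_j(u_n,\varepsilon_n)\to0$ if and only if $u_nN_j\to\infty$.*

**Remark 4.** Without covariates, $N_j$ is the size of the group, and part (ii) is the usual definition of an intermediate level. With covariates, the boundary between intermediate and extreme levels lies at tail probability $1/N_j$. Section 4 shows that this can be far larger than $1/n$.

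### 3.3 Inference and extrapolation for the CEQTE

Restore the group index, and put $\varepsilon_j=Cd^2\{u\log(24d^2/\alpha)/N_j\}^{1/2}$.

**Corollary 2.** *Under Assumptions 1 and 2, let $u\le t_c/2$. With probability at least $1-\alpha$, for all $x\in\mathcal T$ and all $t$ with $2\varepsilon_j<t\le u-\varepsilon_j$ for $j=0,1$,*

$$
\hat q_{1,x}(t+\varepsilon_1)-\hat q_{0,x}(t-\varepsilon_0)\ \le\ \Delta(1-t\mid x)\ \le\ \hat q_{1,x}(t-\varepsilon_1)-\hat q_{0,x}(t+\varepsilon_0).
$$

*On the same event, this band is contained in the band obtained by replacing $\hat q_{j,x}$ with $q_{j,x}$ and $\varepsilon_j$ with $2\varepsilon_j$.*

By Theorem 3, tail probabilities of order $1/N_j$ or smaller require further assumptions. A heavy-tail condition at $x_0$ alone suffices. Suppose $q_{x_0}>0$ on $(0,2u]$. For $\gamma>0$, measure the departure from a Pareto tail by

$$
B(u)=\sup_{0<t,t'\le2u}\Big|\log\frac{t^\gamma q_{x_0}(t)}{t'^\gamma q_{x_0}(t')}\Big|.
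$$

Following Weissman (1978), define

$$
\hat\gamma=\log_2\frac{\hat q_{x_0}(u/2)}{\hat q_{x_0}(u)},\qquad
\widehat Q_{Y(j)|x_0}(p)=\hat q_{x_0}(u)\Big(\frac u{1-p}\Big)^{\hat\gamma}.
$$

**Corollary 3.** *Let $\varepsilon\le u/4$ and $\psi=B(u)+4\gamma\varepsilon/u$. On the event (6), for every $p\in[1-u,1)$,*

$$
\Big|\log\frac{\widehat Q_{Y(j)|x_0}(p)}{Q_{Y(j)|x_0}(p)}\Big|\le\Psi_j:=2\psi+5\psi\log\frac u{1-p}.
$$

*If this holds in both groups, the difference of the two estimators is within $\sum_j(e^{\Psi_j}-1)Q_{Y(j)|x_0}(p)$ of $\Delta(p\mid x_0)$.*

**Remark 5.** For fixed $d$, $\gamma$ and confidence level, $\psi\asymp B(u)+(uN_j)^{-1/2}$. With negligible bias, this is the rate in Theorem 3 of WCWST, with $uN_j$ as the number of tail observations. It needs no overlap, no propensity estimate and no $o(n^{1/2})$ restriction. If $B(u)=O(u^\rho)$ with $\rho>0$, the choice $u\asymp N_j^{-1/(2\rho+1)}$ gives $\psi=O(N_j^{-\rho/(2\rho+1)})$. Unlike WCWST, we do not obtain a normal limit.

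## 4 The Effective Sample Size under Limited Overlap

In this section the pairs $(X_s,T_s)$ are i.i.d., $d$ is fixed, and $\pi(x)=P(T=1\mid X=x)$. Constants may depend on the law of $(X,T)$.

**Proposition 3.** *The following statements hold for either choice of $\mathcal T$.*

(i) *If $x_0$ is a fixed point in the relative interior of $D$ and $E\{\mathbb I(T=j)XX^\top\}$ is nonsingular, then $\liminf N_j/n>0$ almost surely.*

(ii) *Let $D$ be the cube, and let $X$ have a density bounded away from zero and infinity. Suppose $\pi(x)\asymp x_1^\kappa$ with $\kappa\ge0$, and $x_0=(1,\omega_n,\frac12,\dots,\frac12)^\top$ with $0<\omega_n\le\frac12$. Put*

$$
\nu_n=\begin{cases}n\omega_n^{1+\kappa},&\kappa<1,\\ n\omega_n^2\log(1/\omega_n),&\kappa=1,\\ n\omega_n^2,&\kappa>1.\end{cases}
$$

*Then $N_1=O_P(\nu_n)$, and $N_1\asymp\nu_n$ in probability if $\nu_n\to\infty$. Under the deterministic assignment $\pi(x)=\mathbb I(x_1>1/2)$, we also have $N_1\asymp n\omega_n^2$ in probability.*

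(iii) *If $x_0$ is an exposed point of $D$, then $N_j=\#\{s:T_s=j,\ X_s=x_0\}$.*

At a fixed interior profile, complete failure of overlap thus costs only a constant factor. Near the boundary there is a transition at $\kappa=1$, which is where $E\{1/\pi(X)\}$ becomes infinite. Beyond it, the treated units near the target contribute nothing to the rate.

Part (iii) shows the limits of distribution-free inference in nonlinear models. For the quadratic basis $(1,v,v^2)$, the function $(v-v_0)^2$ exposes the profile $v_0$. With a continuous covariate, $N_j=0$ almost surely. Every estimator then has worst-case failure probability at least $1/4$ in (8), at every sample size, even in a randomized experiment.

## 5 Discussion

Under the linear tail quantile model, overlap and tail sparsity combine through the product $(1-p)N_j$. When it is large, the conditional effect can be estimated without any regularity of the outcome distribution. When it is bounded, no procedure is uniformly consistent.

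The results have four limitations. They rely on exact linearity throughout $D$, which takes the place of overlap and cannot be checked where a group has no data. The numerical constants are conservative, although the event that drives the proofs involves only uniform variables and can be calibrated by simulation. The powers of $d$ in the upper and lower bounds do not match. Finally, for the single-point target $\{x_0\}$, the rank rate $\sqrt{u/N_j}$ is proved optimal only when $N_j(\theta)\asymp\theta^2N_j$ for $\theta\le1$. The consistency threshold and the bounds in outcome units carry no such restriction.

## Supplementary Materials

Write $e_0=(1,0,\dots,0)^\top\in\mathcal H$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Sums and counts range over group $j$.

### S1 Geometry of the design

**Proof of Proposition 1.** (i) Take $t\le t'$. The vector $h=\beta_j(1-t)-\beta_j(1-t')$ defines a nonnegative function on $D$. If $h^\top x_0>0$, then $h/(h^\top x_0)\in\mathcal H$, so

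$$h^\top x'\le g(x')h^\top x_0\le2g(x')h^\top x.$$

If $h^\top x_0=0$, then $e_0+\lambda h\in\mathcal H$ for all $\lambda>0$, and $g(x')<\infty$ forces $h^\top x'=0$.

(ii) Monotonicity is immediate. The second claim follows from $\min(1,\theta^2y^2)\ge\theta^2\min(1,y^2)$.

(iii) If $g(X_s)<\infty$, the point $x'=x_0+(X_s-x_0)/\{2g(X_s)\}$ belongs to $\mathcal B$, and

$$z_s=2x'-\{2-1/g(X_s)\}x_0.$$

Hence $|\delta^\top z_s|\le4\max_{\mathcal B}|\delta^\top x|$ for all $s$. In the definition of $N_j$ we may restrict to $\max_{\mathcal B}|\delta^\top x|=1$. For such $\delta$,

$$\min\{1,(\delta^\top z_s)^2\}\le(\delta^\top z_s)^2\le16\min\{1,(\delta^\top z_s)^2\}.$$

The infimum of $\delta^\top G\delta$ over these $\delta$ is $N^\circ=(\max_{\mathcal B}x^\top G^-x)^{-1}$. Thus $N_j\le N^\circ\le16N_j$ and $N_j(\theta)\le\theta^2N^\circ$. ∎

**Proof of Proposition 2.** Among the subspaces minimizing

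$$f(V)=\#\{s:z_s\notin V\}+k\dim V,$$

choose one of smallest dimension $m$. Comparison with $\mathbb R^d$ gives $\#\{s:z_s\notin V\}\le k(d-m)$. If some $x\in\mathcal T$ were outside $V$, a vector $\delta\perp V$ with $\delta^\top x=\theta$ would give $N_j(\theta)\le kd$, which is false. Hence $\mathcal T\subset V$ and $m\ge1$. For every proper subspace $W$ of $V$ we have $f(W)>f(V)$, that is,

$$
\#\{s:z_s\in V\setminus W\}>k(m-\dim W). \tag{S1}
$$

Identify $V$ with $\mathbb R^m$ through an orthonormal basis. On positive definite matrices, consider

$$
\Phi(\Sigma)=\sum_{s\in S}\log(1+z_s^\top\Sigma z_s)-k\log\det\Sigma .
$$

We show that $\Phi$ attains its minimum. Take a sequence of matrices whose eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ satisfy $\sum_r|\log\lambda_r|\to\infty$. Pass to a subsequence along which the eigenvectors converge to an orthonormal basis $v_1,\dots,v_m$.

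For $s\in S$, let $r(s)$ be the first index with $z_s^\top v_r\ne0$. Then

$$\log(1+z_s^\top\Sigma z_s)\ge(\log\lambda_{r(s)})_+-O(1).$$

By (S1), there is $k'>k$ such that $\#\{s\in S:r(s)\le r\}\ge k'r$ for all $r\le m$. Summation by parts gives

$$
\Phi(\Sigma)\ge(k'-k)\sum_r(\log\lambda_r)_++k\sum_r(\log\lambda_r)_--O(1)\to\infty .
$$

So the sublevel sets of $\Phi$ are compact, and a minimizer $\Sigma$ exists. Its first-order condition is

$$
\sum_{s\in S}\frac{z_sz_s^\top}{1+z_s^\top\Sigma z_s}=k\Sigma^{-1}.
$$

Let $A$ be orthogonal projection onto $V$ followed by $\Sigma^{1/2}$. Since $a_s=Az_s/(1+|Az_s|^2)^{1/2}$, the first two claims in (3) follow.

For a unit vector $e\in\mathbb R^m$, put $\delta=A^\top e$. For $s\in S$ we have $\min\{1,(\delta^\top z_s)^2\}\le2|a_s|^2$. Therefore

$$
\sum_s\min\{1,(\delta^\top z_s)^2\}\le k(d-m)+2km<N_j(\theta).
$$

By (1), $|e^\top Ax|<\theta$ on $\mathcal T$, which proves the last claim. ∎

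### S2 Proofs of the upper bounds

By Assumption 1, we may take $Y_s=q_{X_s}(U_s)$ with independent uniform variables $U_s$. Let $0<\eta\le u\le t_c/2$ and $\mathcal V=\{0,\pm\eta e_1,\dots,\pm\eta e_m\}$. Define

$$
\iota_s(t,v)=\mathbb I(U_s\le t+a_s^\top v),\qquad
\xi(t,v)=\sum_{s\in S}a_s\{\iota_s(t,v)-t-a_s^\top v\}.
$$

For $v=0$, this is the analogue of the tail score process of WCWST for our weights. Let $\mathcal E$ be the event that $|\xi(t,v)|_1\le\Lambda$ for all $t\in[\eta,2u-\eta]$ and $v\in\mathcal V$.

**Lemma S1.** $P(\mathcal E^c)\le12d^2\exp\{-k\eta^2/(512d^2u)\}$.

*Proof.* Fix $v$ and a coordinate $i$, and put $Z=\sup_t|\xi_i(t,v)|$. The summands are independent. They are centered because $t+a_s^\top v\in[0,2u]$. With independent random signs $\epsilon_s$, symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6) gives, for $\mu>0$,

$$
Ee^{\mu Z}\le E\exp\Big\{2\mu\sup_t\Big|\sum_s\epsilon_sa_{si}\iota_s(t,v)\Big|\Big\}.
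$$

Given the $U_s$, the inner sums are partial sums in the order of $U_s-a_s^\top v$. By Lévy's inequality, the tail probability of their maximal absolute value is at most twice that of the final sum. For $\mu\le1/2$ it follows that

$$
Ee^{\mu Z}\le4\prod_sE\cosh\{2\mu a_{si}\iota_s(2u-\eta,v)\}\le4\exp(8\mu^2ku).
$$

Here we used $E\iota_s\le2u$, $\sum_sa_{si}^2=k$, and $\cosh y-1\le y^2$ for $|y|\le1$. Taking $\mu=\eta/(64du)$ yields

$$P(Z>\Lambda/d)\le4\exp\{-k\eta^2/(512d^2u)\}.$$

There are $m(2m+1)\le3d^2$ pairs $(v,i)$. ∎

If $\Lambda<1$, the bound in Lemma S1 exceeds one and the theorems are trivial. We therefore assume $\Lambda\ge1$.

**Lemma S2.** *On $\mathcal E$, for all $x\in\mathcal T$ and $t\in(\eta,2u-\eta]$, we have $q_x(t)\in I_x(t)$. If in addition*

$$
|q_x(t')-q_x(t)|\le M(|t'-t|+\eta/n)\qquad\text{for }|t'-t|\le\eta, \tag{S2}
$$

*then $I_x(t)$ has length at most $48\sqrt d\,\theta M\eta$.*

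*Proof.* Since $A:V\to\mathbb R^m$ is a bijection, there is $b_0\in\mathbb R^m$ with $y^\top\beta_j(1-t)=(Ay)^\top b_0$ for all $y\in V$. The residuals

$$r_s=w_sY_s-a_s^\top b_0=w_s\{q_{X_s}(U_s)-q_{X_s}(t)\}$$

are nonnegative if $U_s\le t$ and nonpositive otherwise. Write $\iota_s^v=\iota_s(t,v)$. Then $\rho_{1-t}(r_s)=r_s(\iota_s^0-t)$, even in the presence of ties.

For any $y\in\mathbb R$ and $\iota\in\{0,1\}$, we have $\rho_{1-t}(y)\ge y(\iota-t)$. By (3), $\sum_sa_s(\iota_s^v-t)=\xi(t,v)+kv$. Hence, on $\mathcal E$, for all $b$ and all $v\in\mathcal V$,

$$
\begin{aligned}
L_t(b)-L_t(b_0)&\ge\sum_sr_s(\iota_s^v-\iota_s^0)-(b-b_0)^\top\{\xi(t,v)+kv\}\\
&\ge-E_v-kv^\top(b-b_0)-\Lambda|b-b_0|_\infty,
\end{aligned}\tag{S3}
$$

where $E_v=\sum_s|r_s||\iota_s^v-\iota_s^0|$.

*Coverage.* Take $v=0$ and $b=\hat b=\hat b(t)$ in (S3). This gives $L_t(b_0)-L_t(\hat b)\le\Lambda|\hat b-b_0|_\infty$. Evaluating the supremum in $R(t)$ at $b_0$ then shows that $R(t)\ge|\hat b-b_0|_\infty$. Since $q_x(t)=(Ax)^\top b_0$, coverage follows.

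*Length.* Let $v=\pm\eta e_i$. If $\iota_s^v\ne\iota_s^0$, then $|U_s-t|\le\eta|a_{si}|$. For such $s$, inequality (2), condition (S2) and $w_sg(X_s)\le1$ give

$$|r_s|\le2M\eta(|a_{si}|+1/n).$$

The terms $a_{si}(\iota_s^v-\iota_s^0)$ all have the same sign, so

$$
\sum_s|a_{si}||\iota_s^v-\iota_s^0|=|\xi_i(t,v)-\xi_i(t,0)+kv_i|\le2\Lambda+k\eta=6\Lambda .
$$

Thus $E_v\le2M\eta(6\Lambda+1)\le\bar E:=14M\eta\Lambda$.

For each $b$, choose $v$ with $-kv^\top(b-b_0)=4\Lambda|b-b_0|_\infty$. Then (S3) gives

$$
L_t(b)-L_t(b_0)\ge3\Lambda|b-b_0|_\infty-\bar E .
$$

Because $L_t(\hat b)\le L_t(b_0)$, we obtain $|\hat b-b_0|_\infty\le\bar E/(3\Lambda)$. For every $b$, therefore,

$$
2\Lambda|b-\hat b|_\infty-L_t(b)+L_t(\hat b)\le2\Lambda|b-b_0|_\infty+\tfrac23\bar E-3\Lambda|b-b_0|_\infty+\bar E\le\tfrac53\bar E .
$$

So $R(t)\le24M\eta$. The claim follows from $|Ax|_1\le\sqrt d\,\theta$. ∎

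**Proof of Theorem 1.** The claim is trivial if $N_j=0$. Otherwise, Lemma S1 with $k=N_j/(3d)$ and $\eta=\varepsilon/(3K)$ shows that $\mathcal E$ has the stated probability. Work on $\mathcal E$, and fix $x\in\mathcal T$ and $t\in(\varepsilon,u]$. All levels searched in (5) lie in $(\eta,2u-\eta]$. Put

$$
\Gamma_-=q_x(t)-q_x(t+\varepsilon),\qquad\Gamma_+=q_x(t-\varepsilon)-q_x(t).
$$

*Step 1: each side contains a short interval.* Let $\zeta=\eta/n$, $J=nK$ and $t_i=t+i\zeta$ for $0\le i\le3J$, so that $t_{3J}=t+\varepsilon$. Set $M=4\Gamma_-/(J\zeta)$. Call an index $i$ *bad* if

$$|q_x(t_i)-q_x(t_{i'})|>M\zeta|i-i'|$$

for some $i'\in\{0,\dots,3J\}$.

We claim that fewer than $J$ indices are bad. Suppose at least one is, so that $\Gamma_->0$. For each bad $i$, choose such an $i'$ and take the closed interval with endpoints $i$ and $i'$. Pass to a minimal subfamily with the same union. No point lies in more than two of its members, so the corresponding increments of $q_x$ sum to at most $2\Gamma_-$. The total length of the members is thus less than $2\Gamma_-/(M\zeta)=J/2$. A member of length $l\ge1$ contains $l+1\le2l$ integers, which proves the claim.

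Some $i\in\{J,\dots,2J\}$ is therefore not bad, and $t_i$ is one of the searched levels. For $|t'-t_i|\le\eta$, round $t'$ to the grid away from $t_i$. Monotonicity of $q_x$ then gives (S2) at $t_i$. By Lemma S2, $I_x(t_i)$ has length at most

$$48\sqrt d\,M\eta=192\sqrt d\,\Gamma_-/K\le\Gamma_-.$$

The same argument on $[t-\varepsilon,t]$ gives a searched level whose interval has length at most $\Gamma_+$. Since $t^*$ minimizes $R$, the length of $I_x(t^*)$ is at most $\min(\Gamma_-,\Gamma_+)$.

*Step 2: the selected endpoint has the correct rank.* By Lemma S2, $I_x(t^*)$ contains $q_x(t^*)$. If $t^*>t$, the estimator is the upper endpoint, and

$$
q_x(t+\varepsilon)\le q_x(t^*)\le\hat q_x(t)\le q_x(t^*)+\Gamma_+\le q_x(t-\varepsilon).
$$

If $t^*<t$, it is the lower endpoint, and

$$
q_x(t-\varepsilon)\ge q_x(t^*)\ge\hat q_x(t)\ge q_x(t^*)-\Gamma_-\ge q_x(t+\varepsilon).
$$

The event $\mathcal E$ depends on neither $x$ nor $t$, so (6) holds simultaneously. ∎

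**Proof of Theorem 2.** Apply Lemma S1 with $k=N_j(\theta)/(3d)$ and $\eta=u/(48\sqrt d)$. Lemma S2 at $t=u$ gives coverage. If $\sigma_x(u)<\infty$, then (S2) holds with $M=\sigma_x(u)/u$, and the length is at most $\theta\sigma_x(u)$. ∎

### S3 Proof of Theorem 3

*Step 1: a least favorable scale.* The image of $\mathcal H$ under the map $h\mapsto(h^\top X_s)_{s:\,g(X_s)<\infty}$ is a bounded convex set of dimension $r\le d-1$. Its centroid lies in its relative interior, and hence in the set. By the Minkowski–Radon inequality (Bonnesen and Fenchel, 1934), a nonnegative affine function on such a set is at least $1/(r+1)$ times its supremum at the centroid. So some $h_1\in\mathcal H$ satisfies $h_1^\top X_s\ge g(X_s)/d$ whenever $g(X_s)<\infty$.

By averaging finitely many elements of $\mathcal H$, we can also find $h_2\in\mathcal H$ that is as large as we wish at all design points with $g(X_s)=\infty$. If either set of points is empty, take the corresponding vector to be $e_0$. Put $h=(h_1+h_2+e_0)/3\in\mathcal H$. Then $h^\top x\ge1/3$ on $D$ and $h^\top x\le3/2$ on $\mathcal T$.

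*Step 2: two models.* Let $Z$ have distribution function $\exp(-z^{-1/\gamma})$ for $z>0$, with density $f$ and quantile function $Q_Z$. For universal constants, take $\gamma=1$. Set

$$
\bar\sigma=\sup_{0<|v-1|\le1/2}\frac{|Q_Z(1-v/2)-Q_Z(1/2)|}{|v-1|}\in(0,\infty).
$$

Take any $\delta$ and $x^*\in\mathcal T$ with $|\delta^\top x^*|\ge\theta$, and a constant $y_0>4\bar\sigma\max_D|\delta^\top x|$. For $\vartheta\in\{0,1\}$, define $P_\vartheta$ as follows. Let $Y(1-j)\equiv0$. Given $X=x$, let $Y(j)$ equal $0$ with probability $1-2u$, and otherwise equal

$$y_0+4\vartheta\bar\sigma\,\delta^\top x+(h^\top x)Z.$$

Then

$$
q_x(t)=\mathbb I(t<2u)\big\{y_0+4\vartheta\bar\sigma\,\delta^\top x+(h^\top x)Q_Z(1-t/(2u))\big\}.
$$

This is linear in $x$ and has EVI $\gamma$. Under both models, $\sigma_{x^*}(u)=\bar\sigma h^\top x^*\le3\bar\sigma/2$. The two values of $q_{x^*}(u)$ differ by at least $4\theta\bar\sigma$. Hence the two intervals $q_{x^*}(u)\pm\theta\sigma_{x^*}(u)$ are disjoint.

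*Step 3: the testing bound.* The function $\sqrt f$ is absolutely continuous on $\mathbb R$ with square-integrable derivative. Therefore

$$
H^2(y):=\int\{\sqrt{f(z-y)}-\sqrt{f(z)}\}^2dz\le\min(2,C_\gamma y^2).
$$

The Hellinger affinity of the two laws of $Y_s$ is $1-uH^2(y_s)$, where $y_s=4\bar\sigma\,\delta^\top X_s/h^\top X_s$. Since $u\le1/4$, this is at least $\exp\{-2uH^2(y_s)\}$.

If $g(X_s)<\infty$, then $|y_s|\le12\bar\sigma d\,|\delta^\top z_s|$. The remaining $y_s$ can be made arbitrarily small by the choice of $h_2$. The affinity $\mathcal A$ of the two joint laws thus satisfies

$$
\mathcal A\ge\exp\Big[-C_\gamma d^2u\sum_s\min\{1,(\delta^\top z_s)^2\}-\chi\Big],
$$

with $\chi>0$ as small as we wish.

The two error probabilities of any test sum to at least $\mathcal A^2/2$ (Tsybakov, 2009, Lemma 2.3). Under one of the two models, $\tilde q_{x^*}$ therefore misses its interval with probability at least $\mathcal A^2/4$. Letting $\chi\to0$ and optimizing over $\delta$ proves (7).

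For $\theta=\varepsilon/u\le1/2$, the interval $[q_x(u+\varepsilon),q_x(u-\varepsilon)]$ lies within $q_x(u)\pm\theta\sigma_x(u)$. So (7) implies (8). ∎

### S4 Proofs of the corollaries and Proposition 3

**Proof of Corollary 1.** Part (i) follows from Theorem 1, inequality (8) and Proposition 1(iii). For sufficiency in part (ii), apply Theorem 1 with $\varepsilon_n=u_n(u_nN_j)^{-1/4}$. For necessity, (8) and $N_j(\varepsilon_n/u_n)\le N_j$ give $\mathcal R_j(u_n,\varepsilon_n)\ge\frac14\exp(-Cd^2u_nN_j)$. ∎

**Proof of Corollary 2.** For large enough $C$, the event (6) holds in each group with probability at least $1-\alpha/2$. Applied at the levels $t\pm\varepsilon$, it gives

$$
q_x(t+2\varepsilon)\le\hat q_x(t+\varepsilon)\le q_x(t)\le\hat q_x(t-\varepsilon)\le q_x(t-2\varepsilon).
$$

Take differences between the groups. ∎

**Proof of Corollary 3.** For $t\in\{u/2,u\}$, the event (6) gives

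$$
|\log\{\hat q_{x_0}(t)/q_{x_0}(t)\}|\le B(u)+\gamma|\log(1-\varepsilon/t)|\le\psi.
$$

Hence $|\hat\gamma-\gamma|\le\{2\psi+B(u)\}/\log2\le5\psi$. The logarithmic error of the extrapolated quantile is at most $\psi+B(u)+|\hat\gamma-\gamma|\log\{u/(1-p)\}$. Exponentiating gives the bound for the difference. ∎

**Proof of Proposition 3.** Suppose that, in some linear coordinates, all $z_s$ and all $x\in\mathcal T$ have norm at most $R_0$. Then

$$
R_0^{-2}\lambda_{\min}\Big(\sum_sz_sz_s^\top\Big)\le N_j\le\sum_sg(X_s)^{-2}. \tag{S4}
$$

For the lower bound, every admissible $\delta$ in (1) has norm at least $1/R_0$. Shrinking it to that norm does not increase the sum and removes the truncation. For the upper bound, take $\delta^\top x\equiv1$ on $D$.

(i) Nonsingularity implies that $D$ has dimension $d-1$. If $D$ contains a relative ball of radius $r$ about $x_0$, every $h\in\mathcal H$ has slope at most $1/r$. Thus $g$ is bounded, and the claim follows from (S4) and the strong law.

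(ii) Write $\omega=\omega_n$. Here $g(x)\asymp1+x_1/\omega$. In the coordinates $\tilde x=(1,x_1/\omega,x_2,\dots,x_{d-1})^\top$, the points $z_s$ and the set $\mathcal T$ are bounded uniformly in $\omega$. Direct integration gives

$$
E\{\pi(X)g(X)^{-2}\}\asymp\int_0^1x_1^\kappa(1+x_1/\omega)^{-2}dx_1\asymp\nu_n/n.
$$

So $N_1=O_P(\nu_n)$ by (S4).

Let $\mu$ be the probability measure on the cube with density proportional to $x_1^\kappa(1+x_1/\omega)^{-2}$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. Halving any one nonconstant coordinate maps $\mu$ to a measure bounded by $2^{1+\kappa}\mu$. Comparing $\delta^\top\tilde x$ before and after the halving gives

$$|\delta_\ell|\,\|\tilde x_\ell\|\le C\|\delta^\top\tilde x\|,\qquad\ell\ge1.$$

The triangle inequality then gives $|\delta_0|\le C\|\delta^\top\tilde x\|$. Each $\|\tilde x_\ell\|$ is bounded below, since $\mu(\tilde x_1\ge1)\ge c$ for $\omega\le1/2$ and the other coordinates are uniform. Hence $\|\delta^\top\tilde x\|\ge c|\delta|$. In these coordinates, therefore, $\lambda_{\min}(E\sum_sz_sz_s^\top)\ge c\nu_n$.

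We now use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It states that if a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R_0^2$ has a mean with smallest eigenvalue $\lambda$, then its own smallest eigenvalue is below $\lambda/2$ with probability at most $d\exp\{-\lambda/(8R_0^2)\}$. With (S4), this gives $N_1\ge c\nu_n$ with probability tending to one when $\nu_n\to\infty$.

Under the deterministic assignment, $1/(2\omega)\le g(X_s)\le1/\omega$ for treated units. Thus $N_1\le4n\omega^2$, and

$$\min\{1,(\delta^\top z_s)^2\}\ge\omega^2\min\{1,(\delta^\top X_s)^2\}.$$

The argument for (S4), applied to the $X_s$, and the strong law give $N_1\ge cn\omega^2$ eventually.

(iii) Some $h$ vanishes at $x_0$ and is positive elsewhere on $D$. Since $e_0+\lambda h\in\mathcal H$ for all $\lambda>0$, we have $g(x)=\infty$ for $x\ne x_0$, and $\mathcal B=\{x_0\}$. The formula follows from (1). ∎
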